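\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,dsfont,enumitem}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rems}{Remarks}[section]

\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathds 1}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\begin{center}
{\Large\sc Worst-case limits of composite and full likelihood\\[2pt]
for Gaussian data zero-inflated by double truncation.}
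\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Abstract.} We study a Gaussian $p$-vector whose coordinates are replaced by zero when they leave a known bounded window. Its likelihood has $2^p$ terms, and its latent graph has been estimated from bivariate margins instead. We prove that this can lose almost all the information about an edge, and that larger margins need not restore it until they contain a fixed fraction of the variables. For every bounded window and every $\varepsilon>0$, we construct correlation matrices, with condition number at most $K$ and graph degree at most $d$, at which one partial correlation behaves as follows. Its asymptotic variance under the full likelihood is bounded in terms of the window alone. Under any regular composite likelihood or moment method based on margins of at most $cp$ variables, it is at least $1/\varepsilon$. The constants $K$, $d$ and $c>0$ depend on the window and on $\varepsilon$, but not on $p$. We then find the threshold for computing the full likelihood. For covariance matrices with spectrum in $[1,K]$ and a window of half-width $w$, it can be approximated in randomised polynomial time if $K<1+\bar\Phi(w)/(w\varphi(w))$, where $\varphi$ and $\bar\Phi$ are the standard Gaussian density and tail. Above this value, worst-case approximation is NP-hard, even within an exponential factor.

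\section{Introduction}

In a Gaussian graphical model, two variables are joined by an edge when their partial correlation is not zero. Many instruments have a limited range, so that the Gaussian vector is only partly seen. G\'egout-Petit, Gueudin-Muller and Karmann \cite{GGK} consider the case where each coordinate is reported if it lies in a window $[a,b]$ and is replaced by zero otherwise, with no record of the side. The likelihood has one term for each of the $2^p$ patterns of zeros, and each term is an integral over the truncated coordinates. They set this likelihood aside, estimate each correlation from the likelihood of a couple, and prove that the graphical lasso \cite{FHT} then recovers the graph under suitable assumptions. Bhattacharyya et al.\ \cite{BDGW} also work with couples, for more general observation sets. Two questions remain. How much is lost by giving up the full likelihood? And is the full likelihood really out of reach?\\

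The first question is a central one for composite likelihoods \cite{Lindsay,VRF}. Without truncation, couples are fully efficient for an unrestricted Gaussian covariance matrix \cite{MKHT}. Cox and Reid \cite{CoxReid} found a loss in the equicorrelated Gaussian model, but there the full score is itself a sum of bivariate functions, so that better bivariate equations remove the loss. For discretised Gaussian vectors, numerical studies report small losses \cite{BVF,Niko}. When couples are not enough, the usual remedy is to combine larger margins with optimal weights \cite{MOJ,LYS}. We know of no earlier lower bound showing that this remedy can fail for sparse, well-conditioned Gaussian vectors observed coordinate by coordinate. As for the second question, the integrand is log-concave when the side of truncation is known, and the integral can then be approximated in polynomial time \cite{LV}. Double truncation destroys this log-concavity.\\

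We answer both questions in the worst case. Our main result, Theorem \ref{Th1}, holds for every bounded window. It gives correlation matrices, with condition number and degree bounded independently of $p$, at which the margins of at most $cp$ variables, all taken together and optimally combined, have arbitrarily small efficiency for one edge. The bounds on the condition number and the degree, and the constant $c$, depend on the window and on the efficiency to be reached. At the same matrices, the full likelihood estimates this edge as well as untruncated data would, up to a factor depending only on the window. A composite likelihood that avoids the loss must therefore have components which themselves involve more than $2^{cp}$ patterns of zeros. No complexity assumption is used. Theorem \ref{Th2} then gives the exact value of $K$ at which the likelihood stops being approximable in polynomial time over covariance matrices with spectrum in $[1,K]$, unless $\mathrm{NP}=\mathrm{RP}$.

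Several ingredients come from other fields. The local independence of sparse expanding linear systems is classical \cite{Alek,MST}, and the closure argument of Appendix \ref{AppB} is of the kind used in \cite{BGMT}. Noisy Gaussian linear forms observed modulo one are the basis of \cite{BRST}. Codes were used against low-degree polynomials by Koehler and Mossel \cite{KM}; in the other direction, low-degree approximation theorems for spin systems with a Poincar\'e inequality under every conditioning are proved in \cite{CGMV}. Our contribution is to produce such modular systems from double truncation with a fixed window, while controlling the spectrum, the degree and all the nuisance parameters. Theorem \ref{Th2} adapts the decomposition of Bauerschmidt and Bodineau \cite{BB} and the mean-field blocks used for Ising models by Galanis, Kalavasis and Kandiros \cite{GKK}; see also \cite{Kunisky}.\\

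Section 2 describes the model and defines the best variance attainable from margins of a given order. Section 3 builds the correlation matrices, proves one proposition on the full likelihood and one on the margins, and combines them into the main theorem. Section 4 deals with the computation of the likelihood. Three auxiliary lemmas are proved in the Appendix.

\section{Model and estimation procedures}

\subsection{Model}

Fix known points of truncation $-\infty<a<b<\infty$. Let $X\sim\mathcal N_p(0,\Sigma)$ with $\Sigma$ positive definite, and let
\[
Y_j=X_j\one_{a\le X_j\le b},\qquad j=1,\dots,p.
\]
We observe $n$ independent copies of $Y$. In Sections 2 and 3, $\Sigma$ is an unknown correlation matrix, as in \cite{GGK}. The graph has an edge between $j$ and $l$ when the precision matrix $\Theta=\Sigma^{-1}$ satisfies $\Theta_{jl}\ne0$. Our parameter of interest is the partial correlation
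\[
\rho(\Sigma)=-\Theta_{12}/\sqrt{\Theta_{11}\Theta_{22}},
\]
which vanishes exactly when the edge between $X_1$ and $X_2$ is absent. The condition number of $\Sigma$ is the ratio of its extreme eigenvalues.

\subsection{Some theoretical tools}

Let $\varphi_\Sigma$ be the density of $X$. If $S$ is the set of zero coordinates of an observation $y$, its likelihood is
\begin{equation}\label{lik}
\mathcal L(\Sigma,y)=\int_{([a,b]^c)^S}\varphi_\Sigma(x_S,y_{S^c})\,\mathrm dx_S .
\end{equation}
A \emph{direction} is a symmetric matrix $\Delta$ with zero diagonal. The score of $Y$ in this direction is the conditional expectation of the score of $X$:
\begin{equation}\label{score}
s_\Delta=\tfrac12\,\E\big(X^\top\Theta\Delta\Theta X-\trace(\Theta\Delta)\mid Y\big).
\end{equation}

We shall use three elementary facts, where $d_{TV}$ is the total variation distance.
\begin{enumerate}[label=\textbf{(T\arabic*)},leftmargin=*]
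\item\label{T1} $d_{TV}\big(\mathcal N(t,\sigma^2),\mathcal N(0,\sigma^2)\big)\le|t|/\sigma$.
\item\label{T2} If $x\sim\mathrm{Bin}(H,1/2)$ and $j\in\Z$, the laws of $x+j$ and $x$ are at distance at most $|j|/\sqrt{H+1}$. Indeed, for $j=1$ the distance is the largest atom of $x$.
\item\label{T3} If the law of a variable dominates $(1-\delta)P$ for a probability measure $P$, one can enlarge the probability space by a Bernoulli variable $J$ of mean $\delta$ such that the variable has law $P$ given $J=0$.
\end{enumerate}

\subsection{Estimation procedures of order $k$}

Let $\mathcal H_k$ be the space of sums $\sum_{|S|\le k}g_S(Y_S)$, where the $g_S$ are arbitrary square-integrable functions.

\begin{mydef}[Variance bound of order $k$]
At a correlation matrix $\Sigma^*$, we set
\begin{equation}\label{Vk}
\mathcal V_k(\Sigma^*)=\inf\Big\{\E(g^2):\ g\in\mathcal H_k,\ \E(g)=0,\ \E(g\,s_\Delta)=\partial_\Delta\rho(\Sigma^*)\text{ for all directions }\Delta\Big\}.
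\end{equation}
\end{mydef}

To interpret this quantity, fix $p$ and consider a regular estimator with
\[
\sqrt n\big(\hat\rho_n-\rho(\Sigma^*)\big)=\frac1{\sqrt n}\sum_{i=1}^ng(Y^{(i)})+o_P(1).
\]
Its asymptotic variance is $\E(g^2)$, and regularity forces the constraints $\E(g\,s_\Delta)=\partial_\Delta\rho$ \cite{Newey}. We say that it has \emph{order $k$} if $g\in\mathcal H_k$. Under the usual conditions for their asymptotic normality, this covers marginal and conditional composite likelihoods whose components involve at most $k$ variables, with any weights. It also covers the generalised method of moments based on any functions of at most $k$ variables. Applying $\rho$ to the covariance estimator of \cite{GGK} gives an estimator of order $2$.

Every estimator of order $k$ thus has asymptotic variance at least $\mathcal V_k$, while $\mathcal V_p$ is the Cram\'er--Rao bound of the full likelihood. For untruncated data this bound equals $1$ when $\rho=0$.

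\section{Efficiency results}

The idea is the following. A standard Gaussian variable known only to lie outside $[-h,h]$ is close to $h$ or to $-h$ when $h$ is large. A sum of many variables truncated in this way is therefore known modulo $2h$, although the sum itself is not known. We use this to reveal a sparse system of linear equations over a finite field. The whole system determines most of its unknowns, but a small fraction of the equations says nothing about most of them. One of the unknowns is needed to read the information on the edge.

Replacing $X$ by $-X$ if necessary, we assume that $a+b\ge0$. We fix $\varepsilon>0$.

\subsection{Construction of the correlation matrix}

\subsubsection{Step 1: widening the window}

For $W\sim\mathcal N(0,1)$, let $q(z)$ be the probability that $(4z+W)/\sqrt{17}$ lies in $[a,b]$, and let $\mu(z)$ be the mean of this variable given that it does. For $h>\max(|a|,|b|)$, put $n_h=\lceil1/q(h)\rceil$. The \emph{satellites} of a standard Gaussian variable $Z$ are the $2n_h$ standard Gaussian variables
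\[
(4Z+W_l^+)/\sqrt{17},\qquad(-4Z+W_l^-)/\sqrt{17},\qquad l=1,\dots,n_h,
\]
where the $W_l^\pm$ are new independent $\mathcal N(0,1)$ variables. We say that $Z$ is \emph{hidden} if $|Z|>h$ and all its satellites fall outside $[a,b]$. Let $\pi_h$ be the probability of this event.

\begin{lemme}\label{L1}
As $h\to\infty$, with constants depending only on the window:
\begin{enumerate}
\item $\pi_h\asymp\varphi(h)/h$ and $\E\big(|Z|-h\mid Z\text{ hidden}\big)=O(1/h)$. Given $|Z|$ and given that $Z$ is hidden, the sign of $Z$ is uniform.
\item There is a function $\hat Z\in[-h,h]$ of the truncated satellites such that
\[
\E\,\dist(Z-\hat Z,\,2h\Z)=o(h\pi_h).
\]
\end{enumerate}
\end{lemme}

\subsubsection{Step 2: a sparse linear system}

We write $\|x\|_0$ for the number of non-zero entries of $x$.

\begin{lemme}\label{L2}
Let $Q\ge3$ be prime and $0<\delta<1$. There exist integers $M,d_0$ and $\gamma>0$ such that, for every large $m$, there is a matrix $A$ over $\F_Q$ with the following properties. Its set of rows $\mathcal R$ has size $Mm$, and its set of columns $\mathcal I$ has size between $m/2$ and $m$. It has at most $5$ non-zero entries per row and at most $d_0$ per column. Moreover:
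\begin{enumerate}
\item If $\|Ax\|_0\le2\gamma m$, then $\|x\|_0\le\delta m$.
\item Say that $i\in\mathcal I$ is \emph{protected from} $B\subset\mathcal I$ if, for every set $R$ of at most $\gamma m$ rows, there is $z\in\F_Q^{\mathcal I}$ with
\[
z_i=1,\qquad z_B=0,\qquad(Az)_R=0.
\]
If $|B|\le\gamma m$, then all but at most $\delta m$ columns are protected from $B$.
\end{enumerate}
\end{lemme}

In real-valued formulas, we identify the entries of $A$ with integers in $\{0,\dots,Q-1\}$.

\subsubsection{Step 3: the Gaussian vector}

Let $\nu,D,D'>0$. We take independent standard Gaussian variables, called \emph{sources}, arranged in disjoint blocks. There is one block of size $\lceil D/\pi_h\rceil$ for each column $i\in\mathcal I$, and one block of size $\lceil D'/\pi_h\rceil$ for each row $r\in\mathcal R$. For a block $j$, let $T_j$ be the sum of its sources divided by $2h$. Given a column $i_*$, to be chosen later, and new independent $\mathcal N(0,1)$ variables $\xi_r$ and $\xi_*$, we set
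\begin{equation}\label{U}
U_r=\sum_{i\in\mathcal I}A_{ri}T_i+Q\,T_r+\nu\xi_r\quad(r\in\mathcal R),\qquad\quad U_*=T_{i_*}+\sqrt Q\,\xi_* .
\end{equation}
The coordinates of $X$ are:
\begin{itemize}
\item a standard Gaussian variable $X_1$, independent of everything else,
\item the variable $X_2=U_*/\sd(U_*)$,
\item the sources and the variables $U_r/\sd(U_r)$, each with its own satellites,
\item any number of further independent standard Gaussian variables, used to adjust $p$.
\end{itemize}
Let $\Sigma^*$ be the correlation matrix of $X$. Note that $\rho(\Sigma^*)=0$.

The parameters are chosen in the order $Q,\delta,\nu,D,D',h$, and $M,d_0,\gamma$ are given by Lemma \ref{L2}. A statement holds \emph{for suitable parameters} if it holds as soon as each of $Q,1/\delta,1/\nu,D,D',h$ is large enough in terms of the window, of $\varepsilon$ and of the previous ones. None of them depends on $m$. In this section, $o(1)$ and $o_P(1)$ refer to $h\to\infty$. They concern quantities built from at most six blocks, and are uniform in $m$ and in the row or column considered.

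Let $X'=(X_2,\dots,X_p)$ and $Y'=(Y_2,\dots,Y_p)$. Let $\zeta$ be the vector of the independent $\mathcal N(0,1)$ variables used to build $X'$, which we call \emph{innovations}. Then $X'=L\zeta$ with $L$ square and invertible. For a direction $\Delta$, put $u=L^{-1}(\Delta_{21},\dots,\Delta_{p1})^\top$, and let $u_*$ be its entry indexed by $\xi_*$. We have
\begin{equation}\label{score2}
s_\Delta=\E(X_1\mid Y_1)\;u^\top\E(\zeta\mid Y')+(\text{a function of }Y'),\qquad\quad\partial_\Delta\rho(\Sigma^*)=u_* .
\end{equation}
The first identity follows from \eqref{score} and the independence of $X_1$ and $X'$. For the second, $\partial_\Delta\Theta=-\Theta\Delta\Theta$ gives $\partial_\Delta\rho=u^\top v/|v|$, where $v$ is the column of $L^{-1}$ indexed by $X_2$. When the innovations are written in terms of $X'$, the variable $X_2$ appears only in $\xi_*$, with a positive coefficient. Hence $u^\top v/|v|=u_*$.

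\subsection{Variance under the full likelihood}

\begin{prop}\label{Prop1}
There is a constant $C_0$, depending only on the window, such that for suitable parameters and all large $m$, at least two thirds of the choices of $i_*$ give $\mathcal V_p(\Sigma^*)\le C_0$.
\end{prop}

\begin{proof}(Proposition \ref{Prop1})
We first solve the linear system from $Y'$. We then show that every linear combination of innovations is partly predictable from $Y'$.\\

\textbf{(i) Reading the equations.} Apply Lemma \ref{L1} to every source, and let $\hat T_j$ be the sum of the estimates in block $j$, divided by $2h$. Let $\ell_j$ be the integer nearest to $T_j-\hat T_j$. As a block contains $O(1/\pi_h)$ sources,
\begin{equation}\label{That}
T_j-\hat T_j=\ell_j+o_P(1).
\end{equation}
Apply the same lemma to $Z=U_r/\sd(U_r)$, and put $\hat U_r=\sd(U_r)\hat Z$. With probability tending to one, $|Z|\le h/2$ and $\dist(Z-\hat Z,2h\Z)<h/2$, in which case this distance equals $|Z-\hat Z|$. Since $\sd(U_r)=O(h^{-1}\pi_h^{-1/2})$, we get $\hat U_r=U_r+o_P(1)$. Therefore the following function of $Y'$ satisfies
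\begin{equation}\label{G}
G_r:=\hat U_r-\sum_iA_{ri}\hat T_i-Q\hat T_r=\sum_iA_{ri}\ell_i+Q\ell_r+\nu\xi_r+o_P(1).
\end{equation}

\textbf{(ii) Solving the system.} Let $\eta=\P(\nu|\xi_r|>1/4)$, let $\ell=(\ell_i)_{i\in\mathcal I}$ modulo $Q$, and let $[G_r]$ be the integer nearest to $G_r$. By \eqref{G}, for large $h$ we have $[G_r]=(A\ell)_r$ in $\F_Q$ with probability at least $1-2\eta$. Take $\nu$ so small that $2\eta M\le\delta\gamma$. By Markov's inequality, with probability at least $1-\delta$, at most $\gamma m$ of these equations are wrong.

Let $\hat\ell\in\F_Q^{\mathcal I}$ minimise the number of rows with $(A\hat\ell)_r\ne[G_r]$. On the previous event, $\|A(\hat\ell-\ell)\|_0\le2\gamma m$, so that $\|\hat\ell-\ell\|_0\le\delta m$ by Lemma \ref{L2}. The average over $i\in\mathcal I$ of $\P(\hat\ell_i\ne\ell_i)$ is thus at most $3\delta$. Nothing so far depends on $i_*$, so at least two thirds of its choices satisfy
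\begin{equation}\label{decode}
\P(\hat\ell_{i_*}\ne\ell_{i_*}\text{ in }\F_Q)\le9\delta .
\end{equation}
We fix such a choice.\\

\textbf{(iii) Ideal test functions.} With each innovation $\zeta_\iota$ we associate a variable $t^0_\iota$.
\begin{itemize}
\item For a source or an added independent coordinate $Z$, it is $\one_{Z\in[a,b]}(Z-\bar z)/(b-a)$, where $\bar z=\E(Z\mid Z\in[a,b])$.
\item For the noise of a satellite $S=(\pm4Z+W)/\sqrt{17}$, it is $\one_{Z\in[a,b]}\one_{S\in[a,b]}\big(S-\mu(\pm Z)\big)/(b-a)$.
\item For $\xi_r$, it is $\sgn(\xi_r)$.
\item For $\xi_*$, it is $\one_{T_{i_*}/\sd(T_{i_*})\in[a,b]}\sgn(\xi_*)$.
\end{itemize}
Each $t^0_\iota$ is bounded by $1$ and has mean zero given all the innovations other than $\zeta_\iota$. Of any two of them, at least one does not depend on the innovation associated with the other. Hence the $t^0_\iota$ are orthogonal, and $\E(t^0_\iota\zeta_{\iota'})=0$ for $\iota\ne\iota'$. In each case, $\E(t^0_\iota\zeta_\iota)$ is positive and depends only on the window (and on the sign, for a satellite). Let $c_0\in(0,1]$ be the smallest of these values. For a unit vector $u$, the variable $t^0_u=\sum u_\iota t^0_\iota$ then satisfies
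\begin{equation}\label{ideal}
\sd(t^0_u)\le1,\qquad\cov(t^0_u,u^\top\zeta)\ge c_0 .
\end{equation}

\textbf{(iv) Observable test functions.} In the first two cases, $t^0_\iota$ is a function of $Y'$, and we put $t_\iota=t^0_\iota$.

For $\xi_r$, put $t_r=\sgn(G_r-[G_r])$. By \eqref{G}, $\E(t_r-t_r^0)^2\le8\eta$ for large $h$. The errors of two rows with disjoint supports are independent, and a row shares a column with at most $5d_0$ others. The covariance matrix of these errors therefore has norm at most $8\eta(5d_0+1)$.

For $\xi_*$, put $t_*=0$ if $Y_2=0$. Otherwise $U_*$ is known, and we let $t_*$ be the sign of the representative in $(-Q/2,Q/2]$ of $U_*-\hat T_{i_*}-\hat\ell_{i_*}$ modulo $Q$. Since $\sd(T_{i_*})\to\infty$, we have $X_2=T_{i_*}/\sd(T_{i_*})+o_P(1)$. Together with \eqref{U}, \eqref{That} and \eqref{decode}, this gives
\[
\P(t_*\ne t_*^0)\le9\delta+2\bar\Phi(\sqrt Q/2)+o(1).
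\]
For suitable parameters, $t_u=\sum u_\iota t_\iota$ thus satisfies $\sd(t_u-t^0_u)\le c_0/2$ for every unit vector $u$. By \eqref{ideal}, $\sd(t_u)\le3/2$ and $\cov(t_u,u^\top\zeta)\ge c_0/2$. As $t_u$ is a function of $Y'$, the Cauchy--Schwarz inequality shows that the covariance matrix $\Gamma$ of $\E(\zeta\mid Y')$ satisfies $\Gamma\succeq(c_0^2/9)\,\Id$.\\

\textbf{(v) Conclusion.} Let $v_0=\var\big(\E(X_1\mid Y_1)\big)>0$ and
\[
g=v_0^{-1}\,\E(X_1\mid Y_1)\,\big(\Gamma^{-1}\E(\zeta\mid Y')\big)_* .
\]
This variable is orthogonal to every function of $Y'$. By \eqref{score2}, $\E(g\,s_\Delta)=u_*=\partial_\Delta\rho$ for every direction. Its variance is $(\Gamma^{-1})_{**}/v_0\le9/(c_0^2v_0)=:C_0$.
\end{proof}

\subsection{Variance under margins of order $k$}

\begin{prop}\label{Prop2}
For suitable parameters and all large $m$, at least two thirds of the choices of $i_*$ give $\mathcal V_k(\Sigma^*)\ge1/\varepsilon$ for all $k\le\gamma m$.
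\end{prop}

It would not be enough to show that each margin carries little information, since $\mathcal H_k$ combines exponentially many margins. We shall disclose some extra information after which, on a single event of high probability, no margin tells us anything more about $\xi_*$.

\begin{proof}(Proposition \ref{Prop2})
Let $\mathcal F$ be the $\sigma$-field generated by the set of hidden sources, their absolute values, the values of the other sources, the truncated satellites of all sources, and the added independent coordinates. The truncated sources are $\mathcal F$-measurable. By Lemma \ref{L1}, given $\mathcal F$, the signs of the hidden sources are independent and uniform.

Let $H_j$ be the number of hidden sources in block $j$, and let $x_j$ be the number of those that are positive. Then $x_j\sim\mathrm{Bin}(H_j,1/2)$ given $\mathcal F$, and
\begin{equation}\label{Tdec}
T_j=T_j^0+x_j+e_j,\qquad|e_j|\le\bar e_j:=\frac1{2h}\sum_{Z\text{ hidden in block }j}(|Z|-h),
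\end{equation}
where $T^0_j$ and $\bar e_j$ are $\mathcal F$-measurable. As $h\to\infty$, $\E(\bar e_j)\to0$, and $H_j$ converges in law to a Poisson variable, of mean $D$ for a column and $D'$ for a row. We denote by $\sigma$ the hidden signs in the column blocks, and we put $x=(x_i)_{i\in\mathcal I}$ modulo $Q$.\\

\textbf{(i) Most rows disclose only one equation.} Given $(\mathcal F,\sigma)$, the variables $U_r$ are independent. Let $\Lambda_r$ be the integer $\sum_iA_{ri}H_i$. Write $\sum_iA_{ri}x_i=t+Qj$ with $0\le t<Q$, so that $0\le j\le\Lambda_r$. By \eqref{Tdec}, up to an $\mathcal F$-measurable shift,
\[
U_r=t+Q(j+x_r)+\nu\xi_r+\Big(Qe_r+\sum_iA_{ri}e_i\Big).
\]
By \ref{T1} and \ref{T2}, its conditional law is at distance at most
\[
\tau_r=\frac1\nu\Big(Q\bar e_r+\sum_iA_{ri}\bar e_i\Big)+\frac{\Lambda_r}{\sqrt{H_r+1}}
\]
from the law of $t+Qx_r+\nu\xi_r$.

This conditional law depends on at most $\Lambda_r$ signs of $\sigma$. For densities, $\min_sf_s\ge f-\sum_s(f-f_s)_+$. Hence the laws that correspond to one value of $t$ dominate a common measure of mass exactly $1-\delta_r$, where
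\[
\delta_r=\min\big(1,2^{\Lambda_r}\tau_r\big)
\]
is $\mathcal F$-measurable. Applying \ref{T3} independently to each row, we obtain Bernoulli variables $J_r$ with $\P(J_r=1\mid\mathcal F,\sigma)=\delta_r$. In particular, they are independent of $\sigma$ given $\mathcal F$. Given $(\mathcal F,\sigma)$ and $J_r=0$, the law of $U_r$ depends on $\sigma$ only through $(Ax)_r\in\F_Q$.

In the limit $h\to\infty$, $\Lambda_r$ is stochastically smaller than $Q$ times a Poisson variable of mean $5D$. Therefore $\limsup_{h\to\infty}\E(\delta_r)$ tends to $0$ as $D'\to\infty$.\\

\textbf{(ii) Most unknowns are exactly uniform.} By Fourier inversion on $\Z/Q\Z$, the law of $x_i$ modulo $Q$ given $\mathcal F$ dominates $1-\delta_i$ times the uniform law, where
\[
\delta_i=\min\big(1,Q\cos^{H_i}(\pi/Q)\big).
\]
Applying \ref{T3} independently to each column, we obtain Bernoulli variables $J_i$ of conditional mean $\delta_i$, such that $x_i$ is uniform modulo $Q$ given $\mathcal F$ and $J_i=0$. Here $\limsup_{h\to\infty}\E(\delta_i)$ tends to $0$ as $D\to\infty$.

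Let $B$ be the set of columns $i$ such that $J_i=1$, or such that $A_{ri}\ne0$ for some row with $J_r=1$. For suitable parameters, $\E|B|\le\delta\gamma m$, so that $|B|\le\gamma m$ with probability at least $1-\delta$. By Lemma \ref{L2}, the average over $i\in\mathcal I$ of the probability that $i$ is not protected from $B$ is at most $3\delta$. For at least two thirds of the choices of $i_*$, this probability is at most $9\delta$.

We fix such a choice, discard the variable $J_{i_*}$, and define $B$ without it. This can only make $B$ smaller, so the event
\[
\mathcal E=\{i_*\text{ is protected from }B\}
\]
still has probability at least $1-9\delta$. It is independent of $\xi_*$, and it implies $i_*\notin B$.\\

\textbf{(iii) No margin adds information.} Let $\mathcal G$ be generated by $\mathcal F$, the variables $J_r$, the variables $J_i$ for $i\ne i_*$, and the signs in the blocks of $B$. We condition on $\mathcal G$ and work on $\mathcal E\in\mathcal G$. The sign vectors of the column blocks outside $B$ are independent. The one of block $i_*$ is uniform, and for the other such blocks $x_i$ is uniform modulo $Q$.

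Let $R$ be a set of at most $\gamma m$ rows, and let $z$ be given by the protection of $i_*$. Then
\[
(Ax)_R=\big(A(x-x_{i_*}z)\big)_R\quad\text{in }\F_Q .
\]
The vector $x-x_{i_*}z$ vanishes at $i_*$ and is known on $B$. Its other entries are independent and uniform, whatever the signs in block $i_*$. Hence $(Ax)_R$ is independent of these signs. The law of $(U_r)_{r\in R}$ depends on the undisclosed part of $\sigma$ only through $(Ax)_R$: this follows from (i) when $J_r=0$, and a row with $J_r=1$ involves only columns of $B$. So $(U_r)_{r\in R}$ is independent of $(U_*,\xi_*)$.

A subvector $Y'_S$ with $|S|\le\gamma m$ is a function of $\mathcal F$-measurable variables, of $U_*$, of at most $\gamma m$ variables $U_r$, and of the independent noises of their satellites. It follows that, on $\mathcal E$,
\[
\E(\xi_*\mid\mathcal G,U_*,Y'_S)=\bar\xi:=\E(\xi_*\mid\mathcal F,U_*).
\]
Neither $\mathcal E$ nor $\bar\xi$ depends on $S$. By linearity, every $g'\in\mathcal H_k$ built from $Y'$ satisfies
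\begin{equation}\label{key}
\big(\E(g'\xi_*)\big)^2=\Big(\E\big(g'(\bar\xi\one_{\mathcal E}+\xi_*\one_{\mathcal E^c})\big)\Big)^2\le\E(g'^2)\,\big(\E(\bar\xi^2)+9\delta\big).
\end{equation}

\textbf{(iv) The variable $\bar\xi$ is small.} Write $\xi_*=(\xi'+\xi'')/\sqrt2$ with independent standard Gaussian variables $\xi',\xi''$. By symmetry, $\bar\xi=\sqrt2\,\E(\xi'\mid\mathcal F,U_*)$. Split $\sqrt{Q/2}\,\xi'$ into an integer of absolute value at most $\sqrt Q|\xi'|$ and a remainder of absolute value at most $1$. By \eqref{Tdec}, \ref{T1} and \ref{T2}, the law of $U_*$ given $(\mathcal F,\xi')$ is at distance at most
\[
\frac{\sqrt Q\,|\xi'|}{\sqrt{H_{i_*}+1}}+\frac{\sqrt2\,(1+\bar e_{i_*})}{\sqrt Q}
\]
from that of $T^0_{i_*}+x_{i_*}+\sqrt{Q/2}\,\xi''$, which does not depend on $\xi'$. The binomial variable $H_{i_*}$ has mean at least $D$, so that $\E\big(1/(H_{i_*}+1)\big)\le1/D$. For $D\ge Q^2$ and large $h$, the expected distance is thus at most $\tau=3/\sqrt Q$.

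We can therefore couple $U_*$ with a variable $\tilde U$ such that $(\mathcal F,\tilde U)$ is independent of $\xi'$ and $\P(\tilde U\ne U_*)\le\tau$. Write $\sgn(\bar\xi)$ as a function of $(\mathcal F,U_*)$. The same function of $(\mathcal F,\tilde U)$ is orthogonal to $\xi'$, whence
\[
\E|\bar\xi|=\sqrt2\,\E\big(\xi'\sgn(\bar\xi)\big)\le2\sqrt2\,\E\big(|\xi'|\one_{\tilde U\ne U_*}\big)\le\sqrt{8\tau}.
\]
Since $\E(\bar\xi^4)\le3$, H\"older's inequality gives $\E(\bar\xi^2)\le(24\tau)^{1/3}\le5Q^{-1/6}$.\\

\textbf{(v) Conclusion.} Let $g$ satisfy the constraints in \eqref{Vk}. Take the direction whose only non-zero entries are $\Delta_{12}=\Delta_{21}$, scaled so that $u_*=1$. All the other entries of $u$ vanish, and the constraint reads $\E(gX_1\xi_*)=1$. Since $X_1$ is independent of $X'$, the variable $g'=\E(gX_1\mid X')$ is an element of $\mathcal H_k$ built from $Y'$, and $\E(g'^2)\le\E(g^2)$. By \eqref{key},
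\[
1\le\E(g^2)\,\big(5Q^{-1/6}+9\delta\big).
\]
For suitable parameters, the last factor is at most $\varepsilon$.
\end{proof}

\subsection{Loss of efficiency for an edge}

The two propositions together give our main result.

\begin{thm}\label{Th1}
Let $-\infty<a<b<\infty$. There is a constant $C_0=C_0(a,b)$ with the following property. For every $\varepsilon>0$, there exist $K$, $d$ and $c>0$, depending only on $a$, $b$ and $\varepsilon$, such that for every large $p$ some $p\times p$ correlation matrix $\Sigma^*$ with $\rho(\Sigma^*)=0$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item Its condition number is at most $K$, and its graph has maximum degree at most $d$.
\item $\mathcal V_p(\Sigma^*)\le C_0$.
\item $\mathcal V_k(\Sigma^*)\ge1/\varepsilon$ for all $k\le cp$.
\end{enumerate}
\end{thm}

\begin{proof}(Theorem \ref{Th1})
Choose parameters that are suitable for both propositions. Before independent coordinates are added, the dimension is at most $C_1m$, where $C_1$ does not depend on $m$. Take $m=\lfloor p/C_1\rfloor$ and add coordinates to reach dimension $p$. Some choice of $i_*$ satisfies both propositions, which gives (b), and (c) with $c=\gamma/(2C_1)$.

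Since $A$ has boundedly many non-zero entries in each row and column, so do $L$ and $L^{-1}$. Indeed, each innovation is a linear combination of one coordinate and of the coordinates used to define it. The entries of $L$ and $L^{-1}$ are also bounded independently of $m$. Both matrices thus have bounded norm, and $(L^{-1})^\top L^{-1}$ has boundedly many non-zero entries per row. This gives (a).
\end{proof}

\begin{rems}\leavevmode
\begin{itemize}[leftmargin=*]
\item Bound (b) holds with all the correlations unknown. The proof of (c) uses only the direction of $\Sigma_{12}$, so (c) still holds if all the other correlations are known.
\item A ratio of asymptotic variances is a ratio of sample sizes. To test the edge with a given local power, a Wald test based on an estimator of order at most $cp$ needs at least $1/(C_0\varepsilon)$ times as many observations as one based on the full likelihood.
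\item The range of $k$ is optimal up to the value of $c$, since $k=p$ gives the full likelihood.
\end{itemize}
\end{rems}

\section{Computation of the full likelihood}

We now ask when \eqref{lik} can be evaluated. Here $\Sigma$ is a covariance matrix, and the notation of the construction of Section 3 is no longer in force. The points $a<b$ are fixed and rational, and the input $(\Sigma,y)$ is rational. For $W\sim\mathcal N(0,1)$, put
\[
w=\frac{b-a}2,\qquad y_0=\frac{a+b}2,\qquad\chi(u)=\P(|u+W|>w),\qquad\kappa=\frac{w\varphi(w)}{\bar\Phi(w)},\qquad K_c=1+\frac1\kappa .
\]

\begin{lemme}\label{L3}
We have $-1\le(\log\chi)''\le\kappa$ on $\R$, and $(\log\chi)''(0)=\kappa$.
\end{lemme}

We use two published results.
\begin{itemize}
\item If $f:\R^p\to\R$ satisfies $\lambda_1\Id\preceq\nabla^2f\preceq\lambda_2\Id$ with $\lambda_1>0$, and its minimiser has been located, then $\int e^{-f}$ can be estimated within a factor $1\pm\eta$, with probability at least $3/4$, at a cost polynomial in $p$, $\lambda_2/\lambda_1$ and $1/\eta$, from evaluations of $f$ and $\nabla f$ \cite{GLL}.
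\item There is $\eta_0>0$ such that it is NP-hard to approximate within $\eta_0m$ the maximum cut of a graph with $m$ vertices and maximum degree $3$. This follows from the APX-hardness proved in \cite{AK}.
\end{itemize}

\begin{thm}\label{Th2}
Fix $K>1$, and consider the covariance matrices with spectrum in $[1,K]$.
\begin{enumerate}[label=(\alph*)]
\item If $K<K_c$, a randomised algorithm approximates $\mathcal L(\Sigma,y)$ within a factor $1\pm\eta$, with probability at least $3/4$, for every such $\Sigma$ and every $y$, in time polynomial in the input size and in $1/\eta$.
\item If $K>K_c$, there is $c>0$ such that it is NP-hard to approximate $\mathcal L(\Sigma,y)$ within a factor $e^{cp}$ over all such $\Sigma$ and all $y$. The same hardness holds for correlation matrices with condition number at most $K$.
\end{enumerate}
\end{thm}

\begin{proof}(Theorem \ref{Th2})
$\bullet$ \textbf{Part (a).} Write $\Sigma=\Id+BB^\top$, where $B$ is square and $\|B\|^2\le K-1$. Then
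\[
\mathcal L(\Sigma,y)=\int_{\R^p}\varphi_{\Id}(v)\prod_{j:\,y_j\ne0}\varphi\big(y_j-(Bv)_j\big)\prod_{j:\,y_j=0}\chi\big((Bv)_j-y_0\big)\,\mathrm dv .
\]
Write the integrand as $e^{-f(v)}$. By Lemma \ref{L3}, $\nabla^2f=\Id+B^\top\Lambda B$, where $\Lambda$ is diagonal with entries in $[-\kappa,1]$. Hence
\[
\big(1-\kappa(K-1)\big)\Id\preceq\nabla^2f\preceq K\,\Id,
\]
and the lower bound is positive. Gradient descent locates the minimiser, and the first result above applies.\\

$\bullet$ \textbf{Part (b).} Choose a rational $\theta$ with $1/\kappa<\theta<K-1$, and let $\psi(u)=\log\chi(u)-u^2/(2\theta)$. This function is even and tends to $-\infty$, and $\psi''(0)>0$. Its largest maximiser $u_0$ is therefore positive. Below, the constants in $O(\cdot)$ depend only on $w$ and $\theta$, unless a subscript says otherwise.

\smallskip
\emph{The instance.} Take a graph of maximum degree $3$, with $m$ vertices, $e$ edges, adjacency matrix $A$ and maximum cut $\mathrm{MC}$. For a small rational $\beta>0$ and a large integer $N$, put
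\[
H=\theta(\Id-\beta A),\qquad N'=mN^4,\qquad v=\frac{1+\theta/N}{1-1/N'} .
\]
The coordinates of $X$ are $N'$ auxiliary independent $\mathcal N(0,v)$ variables, with average $\bar X$, and the $mN$ variables
\[
X_{il}=\bar X+U_i+W_{il},\qquad i\le m,\ l\le N,
\]
where $U\sim\mathcal N_m(0,H/N)$ and the $W_{il}\sim\mathcal N(0,1)$ are independent of each other and of the auxiliary variables. In the observation $y$, every auxiliary variable equals $y_0$ and every $X_{il}$ is truncated. If $y_0=0$, we omit the auxiliary variables and $\bar X$.

We check the spectrum. On vectors with zero sum in each block, the eigenvalues of $\Sigma$ are $1$ and $v$. On vectors that are constant in each block, they would be $v$ and those of $\Id+H$ without the term $\bar X$. Adding $\bar X$ multiplies the Gaussian vector by a matrix that acts only on this second subspace and is within $\sqrt{mN/N'}=N^{-3/2}$ of the identity. Since $v\ge1+\theta/N$, the spectrum lies in $[1,K]$ for small $\beta$ and large $N$.

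Up to the explicit density of the auxiliary variables, the likelihood is
\[
P=\E\prod_{i=1}^m\chi(U_i)^N=\det(2\pi H/N)^{-1/2}\int_{\R^m}e^{NF(u)}\mathrm du,\qquad F(u)=\sum_i\log\chi(u_i)-\tfrac12u^\top H^{-1}u .
\]

\emph{Reduction to a maximum.} We have $F(0)\le\max F\le0$. Hence $\max F=O(m)$, and every maximiser satisfies $|u|^2=O(m)$. The Hessian of $F$ is bounded by Lemma \ref{L3}, so a Taylor expansion at a maximiser gives $\log P\ge N\max F-O(m)$. In the other direction,
\[
\int e^{NF}\le e^{(N-1)\max F}\int e^F\le e^{(N-1)\max F}\det(2\pi H)^{1/2}.
\]
Therefore
\begin{equation}\label{laplace}
\log P=N\max F+O(m\log N).
\end{equation}

\emph{Value of the maximum.} For $|u|^2=O(m)$,
\[
F(u)=\sum_i\psi(u_i)-\frac\beta{2\theta}u^\top Au+O(\beta^2m).
\]
We claim that, for $0<\delta<1$,
\begin{equation}\label{maxF}
\max F=m\psi(u_0)+\frac{\beta u_0^2}\theta(2\,\mathrm{MC}-e)+O(\beta\delta m)+O_\delta(\beta^2m).
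\end{equation}
For the lower bound, take $u_i=\pm u_0$ according to a maximum cut. For the upper bound, let $u$ be a maximiser, let $\bar u$ be its projection on the cube $[-u_0-\delta,u_0+\delta]^m$, and let $r=u-\bar u$. By the definition of $u_0$ and the bound $\psi(t)\le-t^2/(2\theta)$, there is $c_\delta>0$ such that $\psi(u_i)\le\psi(u_0)-c_\delta r_i^2$. The function $-\frac12\bar u^\top A\bar u$ is affine in each coordinate, so it is at most its largest value at a vertex of the cube, namely $(u_0+\delta)^2(2\,\mathrm{MC}-e)$. Finally, $|u^\top Au-\bar u^\top A\bar u|=O(\sqrt m\,|r|)$, and $O(\beta\sqrt m\,|r|)-c_\delta|r|^2\le O_\delta(\beta^2m)$. This proves \eqref{maxF}.

\smallskip
\emph{Conclusion.} Choose $\delta$ small, then $\beta$ small, then $N$ large, independently of the graph. By \eqref{laplace} and \eqref{maxF}, knowing $\log P$ within $m$ determines $\mathrm{MC}$ within $\eta_0m$. Since $p\le m(N+N^4)$, the first claim follows with $c=1/(2N+2N^4)$.

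By the choice of $v$, all the diagonal entries of $\Sigma$ have the same value $s^2=1+O(1/N)$. Replacing $\Sigma$ by the correlation matrix $\Sigma/s^2$ replaces $w$ by $sw$ in $P$. Since $\chi\ge\chi(0)>0$, this changes $\log\chi$ by $O(1/N)$ uniformly, and $\log P$ by $O(m)$. So \eqref{laplace} still holds, and the second claim follows.
\end{proof}

\begin{rems}\leavevmode
\begin{itemize}[leftmargin=*]
\item For the windows $[-0.5,2]$ and $[-1,1]$ used in the simulations of \cite{GGK}, the threshold is $K_c\approx1.46$ and $K_c\approx1.66$ respectively.
\item By scaling, the threshold for spectra in $[\lambda,K\lambda]$ is obtained by replacing $w$ with $w/\sqrt\lambda$. We claim sharpness for these classes of covariance matrices. For correlation matrices, part (a) applies with $\lambda$ equal to the smallest eigenvalue, and the two parts need not meet.
\end{itemize}
\end{rems}

\section{Discussion}

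We have examined the choice between the full likelihood and its margins for doubly truncated Gaussian data. For every bounded window, there are sparse correlation matrices, with condition number independent of the dimension, at which margins of any sublinear order lose almost all the information about an edge. The full likelihood keeps this information, but its worst-case approximation becomes NP-hard above an explicit condition number, which is small for usual windows.

Both lower bounds are worst-case statements. The constants $K$, $d$ and $1/c$ in Theorem \ref{Th1} are very large, and the variances refer to $n\to\infty$ for each fixed $p$. The theorem does not contradict the consistency results of \cite{GGK}, and it does not say that couples do badly on a chain or a hub. It shows that sparsity and bounded conditioning alone cannot guarantee nearly full efficiency from small margins. Similarly, the hard observations in Theorem \ref{Th2} are chosen by the reduction and are not typical draws from the model.\\

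Both constructions rely on the fact that a zero does not tell on which side the variable left the window. With a single point of truncation, the analogue of $\log\chi$ is concave, and the proof of Theorem \ref{Th2}(a) works for every $K$. For double truncation, we do not know the smallest condition number at which margins of sublinear order can lose a fixed fraction of the information.

\appendix

\section{Proof of Lemma \ref{L1}}

\begin{proof}(Lemma \ref{L1})
The constants $C$ depend only on the window, and $h$ is large. The function $q$ is symmetric and unimodal about a non-negative point, since $a+b\ge0$. Thus $q(z)\le q(h)$ for $|z|\ge h$.

\smallskip
1. Given $Z=z$, all the satellites are truncated with probability $\big((1-q(z))(1-q(-z))\big)^{n_h}$. This is even in $z$, which proves the claim on the sign. For $|z|>h$, it is at least $(1-q(h))^{2n_h}$, which tends to $e^{-2}$. Hence $\pi_h\asymp\bar\Phi(h)\asymp\varphi(h)/h$. The bound on the conditional mean follows from
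\begin{equation}\label{over}
\E(|Z|-h)_+\le2\varphi(h)/h^2 .
\end{equation}

2. Given $Z=z$, an observed satellite of the family with sign $+$ has a density on $[a,b]$ proportional to $\exp(4\sqrt{17}zx-17x^2/2)$. Its mean is $\mu(z)$, and $\mu'(z)$ is $4\sqrt{17}$ times its variance. For $|z|\le h$, the logarithm of this density is $Ch$-Lipschitz. The density is therefore at most $Ch$, and $\mu'(z)\ge1/(Ch^2)$.

Take the family with more observed satellites, and let $N$ be their number. If $N\le h^6$, set $\hat Z=-h$. Otherwise, project their average on $[\mu(-h),\mu(h)]$, apply $\mu^{-1}$, and multiply by the sign of the family. In this second case, given $Z$ and the two counts, the expected distance between $\hat Z$ and the projection of $Z$ on $[-h,h]$ is at most $Ch^2/\sqrt N\le C/h$.

Let $e(z)=\E\big(\dist(Z-\hat Z,2h\Z)\mid Z=z\big)$ and $v=v(z)=(h^2-z^2)/2$, so that $\varphi(z)=\varphi(h)e^v$. We treat two regions.

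\smallskip
$\bullet$ $v\le\log h$. Since $h$ and $-h$ are equal modulo $2h$, both cases give $e(z)\le\big||z|-h\big|+C/h$. In this region $h-|z|\le2(\log h)/h$, and the region has probability at most $C\varphi(h)$. By \eqref{over}, its contribution to $\E\,e(Z)$ is at most $C\varphi(h)(\log h)/h$.

\smallskip
$\bullet$ $v>\log h$. We have $(\log q)'(t)=4\sqrt{17}\mu(t)-16t\le C-16t$. Integrating from $|z|$ to $h$ gives
\[
\log\frac{q(|z|)}{q(h)}\ge8(h^2-z^2)-C(h-|z|)\ge8v .
\]
The family that has the sign of $z$ thus has a binomial number of observed satellites, with mean $\lambda\ge e^{8v}\ge h^8$. By Chebyshev's inequality, $N\ge\lambda/2>h^6$ except with probability at most $4/\lambda$. The distance to $2h\Z$ never exceeds $h$, so that
\[
e(z)\le Ch^2\lambda^{-1/2}+4h/\lambda\le Ch^2e^{-4v}\le Ce^{-2v}.
\]
Since $v\ge h(h-|z|)/2$, this region contributes at most $C\varphi(h)\int_{-h}^he^{-v}\mathrm dz\le C\varphi(h)/h$.

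\smallskip
Altogether, $\E\,e(Z)=O\big(\varphi(h)(\log h)/h\big)=o(h\pi_h)$.
\end{proof}

\section{Proof of Lemma \ref{L2}}\label{AppB}

\begin{proof}(Lemma \ref{L2})
Let $M=\lceil16(1+\log Q)/\delta\rceil$, and let $\mathbf e_1,\dots,\mathbf e_m$ be the canonical basis of $\F_Q^m$. Draw $Mm$ independent rows $\sum_{l=1}^5\lambda_l\mathbf e_{j_l}$, where the positions $j_l$ are uniform in $\{1,\dots,m\}$, the coefficients $\lambda_l$ are uniform in $\F_Q\setminus\{0\}$, and all are independent.

\smallskip
$\bullet$ \emph{Distance.} Let $\|x\|_0>\delta m$. Conditioning on the last four terms of a row shows that its product with $x$ is non-zero with probability at least $\delta(Q-2)/(Q-1)\ge\delta/2$. By Chernoff's bound, $\|Ax\|_0\le\delta Mm/4$ with probability at most $e^{-\delta Mm/16}\le Q^{-m}e^{-m}$. With probability at least $1-e^{-m}$, every such $x$ thus satisfies $\|Ax\|_0>4m$. This gives point 1 for any $\gamma\le1$, and point 1 is preserved when columns are deleted.

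\smallskip
$\bullet$ \emph{Expansion.} For a set $R$ of $s$ rows, let $\mathcal U(R)$ be the set of positions drawn exactly once among its $5s$ draws. Each draw repeats an earlier one with conditional probability at most $5s/m$. For $5s\le m$, the probability that some set of $s$ rows has at least $3s/2$ repeats is at most
\[
\Big(\frac{eMm}s\Big)^s2^{5s}\Big(\frac{5s}m\Big)^{3s/2}=\Big(C_M\sqrt{s/m}\Big)^s,
\]
where $C_M$ depends only on $M$. Choose $\gamma\le\delta/12$ with $C_M\sqrt{3\gamma}\le1/4$. The sum of these bounds over $1\le s\le3\gamma m$ is at most $1/3$. The number of draws whose position is not unique is at most twice the number of repeats. We can therefore fix a matrix that satisfies point 1 and
\begin{equation}\label{exp}
|\mathcal U(R)|\ge2|R|\quad\text{whenever }|R|\le3\gamma m .
\end{equation}
Let $B_0$ be the set of positions drawn more than $d_0=\lceil5M/\gamma\rceil$ times in total. Then $|B_0|\le\gamma m$. We keep only the columns in $\mathcal I=\{1,\dots,m\}\setminus B_0$.

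\smallskip
$\bullet$ \emph{Protection.} Let $|B|\le\gamma m$ and $B'=B\cup B_0$. Let $R_0$ be a largest set of rows, possibly empty, such that
\[
|R_0|\le3\gamma m\quad\text{and}\quad|\mathcal U(R_0)\setminus B'|\le|R_0| .
\]
By \eqref{exp}, $|R_0|\le|B'|\le2\gamma m$. Let $\bar B$ consist of $B'$ and of all the positions drawn in $R_0$. Then $|\bar B|\le12\gamma m\le\delta m$.

Let $R$ be a non-empty set of at most $\gamma m$ rows, disjoint from $R_0$. We have
\[
\mathcal U(R_0\cup R)\setminus B'\subset\big(\mathcal U(R_0)\setminus B'\big)\cup\big(\mathcal U(R)\setminus\bar B\big).
\]
The maximality of $R_0$ therefore forces $|\mathcal U(R)\setminus\bar B|>|R|\ge1$. It follows that, outside $\bar B$, a linear combination of at most $\gamma m$ rows either vanishes or has at least two non-zero entries.

Hence, for $i\notin\bar B$ and any set $R$ of at most $\gamma m$ rows, $\mathbf e_i$ is not in the span of these rows and of the $\mathbf e_j$, $j\in B'$. By duality, some vector $z$ is orthogonal to this span and satisfies $z_i=1$. It vanishes on $B\cup B_0$, so $i$ is protected from $B$.
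\end{proof}

\section{Proof of Lemma \ref{L3}}

\begin{proof}(Lemma \ref{L3})
We have
\[
\chi(u)=2e^{-u^2/2}\int_w^\infty\cosh(ux)\varphi(x)\,\mathrm dx\ \ge\ 2e^{-u^2/2}\cosh(uw)\bar\Phi(w).
\]
The function $e^{u^2/2}\chi(u)$ is a Laplace transform, hence log-convex, which gives the lower bound. Moreover, $\chi'(u)=2\varphi(w)e^{-u^2/2}\sinh(uw)$, so that
\[
\chi''(u)=2\varphi(w)e^{-u^2/2}\big(w\cosh(uw)-u\sinh(uw)\big)\le2w\varphi(w)e^{-u^2/2}\cosh(uw).
\]
Therefore $(\log\chi)''\le\chi''/\chi\le\kappa$, and all these upper bounds are equalities at $u=0$.
\end{proof}

\end{document}
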